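\documentclass[aps,pre]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tb}{\bar\theta}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Locally stable but not exact: replica symmetry breaking in the high-$q$ coloring problem on random graphs with prescribed degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the minimal number of monochromatic edges in $q$-colorings of random graphs with a prescribed degree distribution, for large $q$ and with all degrees of order $q\ln q$. Krz\c{a}ka{\l}a, Pagnani and Weigt conjectured that a one-step replica symmetry breaking (1RSB) solution is exact whenever it passes their two local stability tests. We disprove this conjecture within the coloring problem. We determine the ground-state energy to leading order in $q$ for every such degree distribution. It depends on the whole concave envelope of an edge-density profile, whereas stability follows from a condition at the endpoint of this profile. For every $k\ge2$ we construct a family of ensembles in which the best solution of the 1RSB equations stays stable, while the number of steps needed to give the energy to leading order jumps from $1$ to $k$. Here an ansatz is only required to treat the colors symmetrically in law. The counterexamples are neither regular nor Poissonian.
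\end{abstract}

\maketitle

\section{Introduction}

Coloring a graph with $q$ colors so that few edges are monochromatic is the ground-state problem of the Potts antiferromagnet. On sparse random graphs, the cavity method with one step of replica symmetry breaking (1RSB) predicts both the colorability threshold and the ground-state energy beyond it \cite{MePa,MPWZ}. In principle, further steps could change these predictions. They are very hard to compute, so one needs a way to decide when one step is enough.

The accepted test is local stability. Following Montanari and Ricci-Tersenghi \cite{MoRi}, Krz\c{a}ka{\l}a, Pagnani and Weigt \cite{KPW} derived two criteria for coloring: a small noise on the surveys must die out (TYPE-I), and so must a change in a single warning (TYPE-II). They formulated both for a general degree distribution and evaluated them on regular and Erd\H os--R\'enyi graphs. Observing that no discontinuous transition from one step to more steps was then known in any model, they conjectured that a locally stable 1RSB solution is exact. Their claims of exactness rest on this conjecture.

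Rigorous work on diluted models has been consistent with it. The 1RSB prediction is correct for the $k$-SAT threshold at large $k$ and for independent sets in regular graphs of large degree \cite{DSS}. For coloring it is an upper bound on the threshold \cite{ACG}, and it is matched up to an additive constant at large $q$ \cite{CoVi}. Bartha, Sun and Zhang \cite{BSZ} showed that the TYPE-II instability does make 1RSB fail in regular MAX-NAE-SAT. Panchenko \cite{Pan} recently proved that the full hierarchy gives the Potts free energy on Erd\H os--R\'enyi graphs, which leaves the question of how many steps are needed.

There are also reasons for doubt. One level lower, the replica-symmetric solution of coloring can fail while it is locally stable \cite{CKPZ}. Phases with finitely many steps occur in the generalized random energy model (GREM) \cite{GREM} and in fully connected spherical models with specially chosen interactions \cite{Sph}. For sparse linear systems with general degrees, the most frozen fixed point need not be the relevant one \cite{Rank}. None of these results concerns the 1RSB solution of coloring.

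In this paper we show that the conjecture is false for coloring in the ensemble of graphs with given degrees. A simple example has degree about $12q\ln q$ at one tenth of the vertices and about $2q\ln q$ at the others. For large $q$, its 1RSB equations have a solution of zero complexity and energy density $(0.152\ldots)\ln q$. Both stability parameters of this solution tend to zero as $q\to\infty$. The true ground-state energy density is $(0.160\ldots)\ln q$. No one-step ansatz gives this leading term, and a two-step ansatz does.

The example comes from a solution of the high-$q$ limit for all degree distributions on the scale $q\ln q$. Consider the edge density of the subgraph induced by the fraction $s$ of vertices of highest degree. The 1RSB solution is stable if this density is strictly increasing at $s=1$. It is correct to leading order if and only if the density has its {\it global} maximum there. Between these two conditions, any number of steps can be necessary.

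Our formula for the energy has the concave-envelope structure of the GREM and of its non-hierarchical version \cite{GREM}. Densest subgraphs also govern balanced loads \cite{AnSa} and the chromatic number of inhomogeneous random graphs of growing degree \cite{IsKa}. The proofs below use none of these results.

Sec.~\ref{sec:model} defines the model and states the theorems. Sec.~\ref{sec:stab} constructs the 1RSB solution and proves its stability, and Sec.~\ref{sec:energy} computes the true energy. Sec.~\ref{sec:steps} determines the number of steps, and Sec.~\ref{sec:trans} treats the discontinuous transition. Sec.~\ref{sec:concl} discusses what remains open. Two auxiliary lemmas are proved in the appendices.

\section{The model and its cavity solutions}
\label{sec:model}

\subsection{Random graphs with prescribed degrees}

Put $L=\ln q$. For each $q$ let $(p_d)$ be a degree distribution of mean $c$, and let $\nu_q$ be the law of $d/(qL)$. We assume throughout:
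\begin{itemize}
\item[(H)] All $\nu_q$ are supported in a fixed interval $[\theta_-,\theta_+]\subset(0,\infty)$, and $\nu_q\to\nu$ weakly as $q\to\infty$.
\end{itemize}
The means of $\nu_q$ and $\nu$ are $\tb_q=c/(qL)$ and $\tb$. The letter $C$ denotes constants that do not depend on $q$ or $N$.

The graph has $N$ vertices. Their degrees lie in the support of $(p_d)$ and have limiting distribution $(p_d)$. The $M$ edges come from a uniform pairing of the half-edges. For $\sigma\in\{1,\dots,q\}^N$, let $H(\sigma)$ be the number of monochromatic edges. Let $e_-(q)$ and $e_+(q)$ be the lower and upper limits of $N^{-1}\E\min_\sigma H(\sigma)$ as $N\to\infty$ at fixed $q$.

Switching two edges changes $\min H$ by at most $2$, so $\min H/N$ concentrates by Azuma's inequality. The pairing is simple with probability bounded away from zero. Our results therefore also hold for the uniform simple graph with these degrees.

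\subsection{The 1RSB equations and the two stability criteria}

We recall the formalism of \cite{KPW}, with the sign of the fields reversed. A {\it warning} $u$ is either $0$ or a basis vector $\vec e_\tau$ of $\mathbb R^q$. A {\it survey} with parameter $\eta\in[0,1/q]$ gives probability $\eta$ to each $\vec e_\tau$. Draw $u_1,\dots,u_n$ independently from surveys $\eta_1,\dots,\eta_n$, and put $h_\tau=\sum_iu_i(\tau)$. For $y\in(0,\infty]$ let
\begin{equation}
x=e^{-y},\qquad Z_n=\E\,x^{\min_\tau h_\tau}\qquad(0^0=1).
\end{equation}
The {\it reweighted law} of the inputs has density $x^{\min h}/Z_n$. The output warning is $\vec e_\tau$ if $\tau$ is the only minimizer of $h$, and $0$ otherwise. Let $\hat f_n(\eta_1,\dots,\eta_n)$ be the reweighted probability of the output $\vec e_1$.

A law $\hat\rho$ on $[0,1/q]$ solves the 1RSB equation at $y$ if
\begin{equation}
\label{eq:SP}
\hat f_n(\eta_1,\dots,\eta_n)\sim\hat\rho ,
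\end{equation}
where the $\eta_i$ are independent with law $\hat\rho$ and $n$ has the excess-degree law $\tilde p_n=(n+1)p_{n+1}/c$. The free energy $\phi$ of a solution is given by
\begin{equation}
\label{eq:phi}
y\phi(y)=-\sum_dp_d\,\E\ln Z_d+\frac c2\,\E\ln\big[1-(1-x)q\eta_1\eta_2\big].
\end{equation}
The complexity is $\Sigma=y^2\phi'(y)$. At $y=\infty$ it is minus the right side of (\ref{eq:phi}). The predicted ground-state energy is the maximum of $\phi$, where $\Sigma=0$.

Two matrices describe the response of a vertex to its first input.
\begin{itemize}
\item TYPE-I. Allow the first survey to give different probabilities $\eta_1^\tau$ to the colors, and let $\eta_0^\tau$ be the output probabilities. Then $T=(\partial\eta_0^\tau/\partial\eta_1^{\tau'})$, evaluated at the symmetric point.
\item TYPE-II. The rows and columns of $V$ are indexed by ordered pairs of distinct warnings. Consider the event, for $u_2,\dots,u_n$, that a first input $u$ produces the output $u_0$ and a first input $\tilde u$ produces $\tilde u_0$. The entry in row $(u_0,\tilde u_0)$ and column $(u,\tilde u)$ is the expectation of $x^{\min h}/Z_n$ on this event, with $h$ computed from $\tilde u$.
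\end{itemize}
Take a chain of $l$ vertices with excess degrees $n_1,\dots,n_l$, each feeding the first input of the next. Let $\langle\cdot\rangle$ be the average over the external surveys, and let ${\rm spr}$ denote the spectral radius. Put
\begin{equation}
\lambda_{\rm I}(l)=\sum_{n_1,\dots,n_l}\prod_in_i\tilde p_{n_i}\;{\rm spr}\langle(T_1\cdots T_l)^2\rangle,\qquad
\lambda_{\rm II}(l)=\sum_{n_1,\dots,n_l}\prod_in_i\tilde p_{n_i}\;{\rm spr}\langle V_1\cdots V_l\rangle .
\end{equation}
The solution is {\it locally stable} if both quantities tend to zero as $l\to\infty$.

\subsection{More steps of replica symmetry breaking}

An {\it $r$-step ansatz} consists of levels $0=y_0<y_1<\dots<y_r<\infty$ and a warning $u=u(\zeta_0,\dots,\zeta_r)$ that is a measurable function of independent random variables $\zeta_j$. We now allow fractional warnings $a\vec e_\tau$ with $0\le a\le1$. We require symmetry {\it in law}: $\zeta_0$ contains a uniform permutation of the colors, which is applied to the warning. Individual surveys may break the color symmetry in any way.

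Let $F$ be a bounded function of independent copies of $(\zeta_0,\dots,\zeta_r)$, and let $\E_j$ be the average over all copies of $\zeta_j$. Define
\begin{equation}
\label{eq:rec}
F_r=F,\qquad F_{j-1}=-\frac1{y_j}\ln\E_je^{-y_jF_j},\qquad\cE[F]=\E F_0 .
\end{equation}
The zero-temperature M\'ezard--Parisi functional is
\begin{equation}
\Phi(u)=\sum_dp_d\,\cE\Big[\min_\tau\sum_{i=1}^du_i(\tau)\Big]-\frac c2\,\cE[\omega(u_1,u_2)],\qquad
\omega(u,u')=\sum_\tau\min\{u(\tau),u'(\tau)\}.
\end{equation}
If $r=1$, $\zeta_0$ draws $\eta$ from $\hat\rho$, and $\zeta_1$ draws the warning from that survey, then $\Phi=\phi(y_1)$. We write $e_r(q)$ for the supremum of $\Phi$ over all $r$-step ans\"atze. A level on which $u$ does not depend can be inserted freely, so $e_r\le e_{r+1}$.

\subsection{The high-$q$ picture}

Let $\theta(s)$, $0\le s\le1$, be the nonincreasing quantile function of $\nu$, and put
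\begin{equation}
w(s)=\frac1{\tb}\int_0^s\theta(s')\,ds',\qquad m(s)=\frac{\tb}2\,w(s)^2 .
\end{equation}
The $sN$ vertices of highest degree carry a fraction $w(s)$ of the half-edges and span about $NqL\,m(s)$ edges. Let $\hat m$ be the least concave majorant of $m$, and let $\ell(s)\le\theta_+$ be its left derivative. A {\it plateau} is a maximal interval of positive length on which $\ell$ is constant and larger than $1$. Let $k(\nu)\le\infty$ be the number of plateaus. The functions $w_q,m_q$ are defined in the same way from $\nu_q$.

We also need
\begin{equation}
g(y)=\frac{1-e^{-y}}y,\qquad\psi(y)=-y^2g'(y)=1-(1+y)e^{-y},\qquad f(\ell)=\sup_{y>0}\Big[\ell g(y)-\frac1y\Big].
\end{equation}
The function $\psi$ increases from $0$ to $1$. For $\ell\le1$ we have $f(\ell)=0$. For $\ell>1$ the supremum is attained at $\ell\psi(y)=1$ and equals $\ell e^{-y}$. The function $f$ is convex, and strictly convex on $(1,\infty)$.

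\begin{theorem}[Stability]
\label{thm:stab}
Assume (H), and let $y_-$ satisfy $\theta_-\psi(y_-)>1$. There are $\eps_0,\eps>0$ such that, for large $q$ and all $y\in[y_-,\infty]$, Eq.~(\ref{eq:SP}) has exactly one solution supported in $[(1-\eps_0)/q,1/q]$. On this {\rm frozen branch},
\begin{equation}
\label{eq:branch}
\lambda_{\rm I}(l),\ \lambda_{\rm II}(l)\le q^{-\eps l},\qquad y\phi(y)=L\Big[\frac{\tb_q}2(1-e^{-y})-1\Big]+o(1),
\end{equation}
uniformly in $y$. If $\theta_->\tb/2>1$, one can choose $y_-$ so that $\phi$ attains its maximum on the branch at a point of zero complexity, with value $[f(\tb/2)+o(1)]L$.
\end{theorem}

\begin{theorem}[Ground-state energy]
\label{thm:energy}
Under (H),
\begin{equation}
\lim_{q\to\infty}\frac{e_\pm(q)}{\ln q}=e_\infty(\nu):=\int_0^1f(\ell(s))\,ds .
\end{equation}
\end{theorem}

\begin{theorem}[Number of steps]
\label{thm:steps}
Assume (H). If $r<k(\nu)$, then $\limsup_qe_r(q)/L<e_\infty(\nu)$. If $\nu$ has finite support and $r\ge k(\nu)$, then $e_r(q)/L\to e_\infty(\nu)$. For every $\nu$, $\sup_re_r(q)/L\to e_\infty(\nu)$.
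\end{theorem}

Suppose that $\theta_->\tb/2>1$. Since $\int\ell=\tb/2$, Jensen's inequality gives $e_\infty\ge f(\tb/2)$. Equality holds exactly when $\ell$ is constant, that is, when $w(s)^2\le s$ for all $s$. In every other case, the stable solution is wrong for all large $q$.

The example of the introduction has $\tb=3$ and $\theta_-=2$. Its slopes are $2.4$ and $1.4$, so it compares $f(1.5)$ with $0.1f(2.4)+0.9f(1.4)$. If all its degrees are multiplied by $0.6$, the frozen branch at $y=\infty$ is stable and has complexity $(0.1+o(1))L>0$. Yet the first slope is then $1.44$, so the graph is uncolorable with high probability.

One might hope to save the conjecture by applying it only to the {\it best} 1RSB solution. The last theorem rules this out.

\begin{theorem}[Discontinuous transition]
\label{thm:trans}
Let $\tb>2$ and $k\in\{2,3,\dots,\infty\}$. There are $\delta>0$ and a continuous family $\nu^\gamma$, $|\gamma-2|<\delta$, of laws with $k$ atoms and mean $\tb$ such that the following holds for the degrees $d=\lceil\theta q\ln q\rceil$, $\theta\sim\nu^\gamma$.
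\begin{itemize}
\item[(a)] For large $q$, the maximum of $\phi$ over all $y<\infty$ and all solutions of (\ref{eq:SP}) is attained. Every maximizer lies on the frozen branch and is locally stable, with the same $\eps$ in (\ref{eq:branch}) for all $\gamma$.
\item[(b)] This maximum and $e_1(q)$ are both $[f(\tb/2)+o(1)]L$.
\item[(c)] For $\gamma\le2$, $e_\infty(\nu^\gamma)=f(\tb/2)$ and $k(\nu^\gamma)=1$. For $\gamma>2$, $e_\infty(\nu^\gamma)>f(\tb/2)$ and $k(\nu^\gamma)=k$.
\end{itemize}
\end{theorem}

\section{Stability of the one-step solution}
\label{sec:stab}

This section proves Theorem~\ref{thm:stab}. The point is that reweighting pushes one field far below all the others.

\subsection{Ties are rare}

Let $J(z)=1-z+z\ln z$, so that $J(e^{-y})=\psi(y)$. Fix $z\in(e^{-y_-},1)$ and $\eps_0>0$ with $(1-3\eps_0)\theta_-J(z)>1$. The {\it gap} of $h$ is the difference between its two smallest components.

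\begin{lemma}
\label{lem:gap}
There is $\eps_1\in(0,1)$ such that the following holds for large $q$ and all $y\ge y_-$, with $\varrho=q^{-\eps_1}$. If $\bar h:=\sum_i\eta_i\ge(1-3\eps_0)\theta_-L$, then the reweighted probability of a gap at most $1$ is at most $\varrho$. Moreover,
\[
(1-\varrho)\bar Z\le Z_n\le\bar Z,\qquad\text{where }\ \bar Z=q\prod_i[1-(1-x)\eta_i].
\]
\end{lemma}

\begin{proof}
We have $\bar Z=\sum_\tau\E x^{h_\tau}\ge Z_n$. Let $P_1$ be the input law tilted by $x^{h_1}$, and let
$\beta=P_1(h_\tau\le h_1+1\text{ for some }\tau\ne1)$.
Inputs with gap at least $2$ contribute exactly $(1-\beta)\bar Z$ to $Z_n$. The other inputs contribute at most $\beta\bar Z$.

Under $P_1$ the warnings are still independent. The mean of $h_1$ is at most $e^{-y_-}\bar h/(1-1/q)$, and the mean of $h_2$ is at least $\bar h$. Chernoff's bounds give
\[
\beta\le P_1(h_1>z\bar h)+qP_1(h_2\le z\bar h+1)\le e^{-\bar h/C}+\frac qz\,e^{-\bar hJ(z)} .
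\]
Both terms are bounded by a negative power of $q$.
\end{proof}

\subsection{Noise propagation and bug proliferation}

Let all $\eta_i$ lie in $I=[(1-\eps_0)/q,1/q]$, and let $n\ge\theta_-qL-1$. Lemma~\ref{lem:gap} applies both with and without the first input. In particular, $1-q\hat f_n\le\varrho$.

Consider the reweighted law of $u_2,\dots,u_n$ alone. Let $a_1$ be the probability that the set of minimizers is $\{1\}$, and $a_2$ the probability that it is $\{1,2\}$. Let $b$ be the probability that it is $\{1\}$ and the gap equals $1$. By symmetry,
\begin{equation}
a_1\le1/q,\qquad b\le\varrho/q,\qquad(q-1)a_2\le2\varrho/q .
\end{equation}
Now add the warning $\vec e_\tau$. It costs a factor $x$ exactly when $\tau$ is the only minimizer. It changes the output exactly when $\tau$ is the only minimizer and the gap is $1$, or when $\tau$ is one of exactly two minimizers. Hence
\begin{equation}
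\eta_0^\tau=\frac{a_1-[(1-x)a_1+xb]\,\eta_1^\tau+a_2\sum_{\tau'\ne\tau}\eta_1^{\tau'}}{D},\qquad D=1-(1-x)a_1\sum_{\tau'}\eta_1^{\tau'}\ge1-\frac1q .
\end{equation}

The matrix $T$ is symmetric. Its eigenvalues on vectors of zero sum and on the constant vector are, respectively,
\begin{equation}
\label{eq:eig}
\lambda_1=-\frac{(1-x)a_1+xb+a_2}{D},\qquad
\lambda_2=\frac{(q-1)a_2-xb-(1-x)a_1(1-q\hat f_n)}{D}.
\end{equation}
Thus $|\lambda_1|\le2/q$ and $|\lambda_2|\le C\varrho/q$. Every solution supported in $I$ therefore has
\[
\lambda_{\rm I}(l)\le(4\theta_+L/q)^l .
\]

Two first inputs can produce different outputs only if at least one of them changes the output in the way just described. Each column of the nonnegative matrix $V$ thus has sum at most $2[b+(q-1)a_2]/D\le C\varrho/q$. The maximal column sum is a submultiplicative norm, so
\[
\lambda_{\rm II}(l)\le(C\varrho L)^l .
\]

\subsection{Existence and free energy}

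The function $\hat f_n$ maps $I^n$ into $I$. Its partial derivatives are of the form $\lambda_2$ in (\ref{eq:eig}), so its Lipschitz constant for the supremum norm is at most $C\varrho L<1$. Eq.~(\ref{eq:SP}) is therefore a contraction on laws supported in $I$, for the $\infty$-Wasserstein distance. This gives existence and uniqueness.

The same contraction acts on $I$-valued functions of the Galton--Watson tree with offspring law $\tilde p$. By the implicit function theorem, its fixed point is continuously differentiable in $y$, and so is $\phi$.

Inserting $q\eta_i=1-O(\varrho)$ and Lemma~\ref{lem:gap} into (\ref{eq:phi}) gives
\[
y\phi=-L+(1-x)\frac cq-(1-x)\frac c{2q}+O(\varrho L),
\]
which completes the proof of (\ref{eq:branch}).

Finally, let $\theta_->\tb/2>1$, and define $y^*$ by $\psi(y^*)=2/\tb$. Then $\theta_-\psi(y^*)>1$, so we can take $y_-<y^*$. On $[y_-,\infty)$, $\phi/L$ converges uniformly to $\tb g(y)/2-1/y$. This function has its unique maximum $f(\tb/2)>0$ at $y^*$ and vanishes at infinity. Hence $\phi$ attains its maximum at an interior point, where $\Sigma=0$. \qed

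\section{The ground-state energy in the high-$q$ limit}
\label{sec:energy}

This section proves Theorem~\ref{thm:energy}.

\subsection{A variational form of the energy}

We have $f(\ell)=\int_0^\infty(\ell\psi(y)-1)_+\,dy/y^2$. Moreover, replacing $\hat m$ by $\hat m$'s minorant $m$ does not change $\max_s[\psi\hat m(s)-s]$. Therefore
\begin{equation}
\label{eq:int}
e_\infty=\int_0^\infty\max_{0\le s\le1}\big[\psi(y)m(s)-s\big]\,\frac{dy}{y^2}.
\end{equation}
The integrand vanishes when $\theta_+\psi(y)\le1$. Hence $e_\infty$ is continuous on the laws supported in $[\theta_-,\theta_+]$.

The maximum in (\ref{eq:int}) is attained at $S^*(y)=|\{s:\ell(s)\psi(y)>1\}|$. This nondecreasing function has one jump for each plateau, located at $\ell\psi(y)=1$. At every other $y$ the maximizer is unique.

A {\it staircase} is given by $0=s_0<\dots<s_r\le1$ and $0<y_1<\dots<y_r<y_{r+1}=\infty$. Put $S(y)=s_j$ on $[y_j,y_{j+1})$ and $S(y)=0$ below $y_1$. The value of the staircase is
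\begin{equation}
\label{eq:G}
G=\sum_{j=1}^r\Big\{g(y_j)[m(s_j)-m(s_{j-1})]-\frac{s_j-s_{j-1}}{y_j}\Big\}=\int_0^\infty\big[\psi(y)m(S(y))-S(y)\big]\frac{dy}{y^2}.
\end{equation}
Rounding $S^*$ down to multiples of $1/r$ shows that $\sup G=e_\infty$.

The function $m$ is strictly convex on each interval where $\theta$ is constant. If $\nu$ has finite support, $\hat m$ is therefore piecewise affine, with corners only where $\theta$ jumps. In that case $S^*$ is itself a staircase with $k(\nu)$ steps.

\subsection{Lower bound}

Fix a staircase. Order the vertices by decreasing degree, and let $\mathcal V_j$ consist of the first $\lfloor s_jN\rfloor$ of them. An edge belongs to {\it shell} $j$ if it lies inside $\mathcal V_j$ but not inside $\mathcal V_{j-1}$. Let $H_j(\sigma)$ count the monochromatic edges of shell $j$.

Generate the graph by repeatedly joining a uniform pair of free half-edges. At each step, take the conditional probability that the new edge is monochromatic and in shell $j$. Let $\Pi_j(\sigma)$ be the sum of these probabilities over all steps. The variable
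\[
U_j(\sigma)=\sum_{i\le j}y_i\big[H_i(\sigma)-g(y_i)\Pi_i(\sigma)\big]
\]
depends on $\sigma$ only through its restriction to $\mathcal V_j$. Using $1-a\le e^{-a}$ at every step gives $\E e^{-U_j}\le1$. By a union bound, with high probability $U_j(\sigma)\ge-s_jNL-N$ for all $\sigma$ and $j$. Multiplying by $1/y_j-1/y_{j+1}$ and summing over $j$ gives
\begin{equation}
\label{eq:low}
H(\sigma)\ge\sum_j[g(y_j)-g(y_{j+1})]\sum_{i\le j}\Pi_i(\sigma)-NL\sum_j\frac{s_j-s_{j-1}}{y_j}-\frac N{y_1}.
\end{equation}
The coefficients $g(y_j)-g(y_{j+1})$ are positive.

Suppose that $R$ half-edges are free and that $R_j$ of them lie in $\mathcal V_j$. By the Cauchy--Schwarz inequality, the next edge is monochromatic and inside $\mathcal V_j$ with probability at least $(R_j^2/q-R_j)/[R(R-1)]$, whatever $\sigma$ is. With high probability, $R_j/R=w_q(s_j)+o(1)$ at all but the last $o(N)$ steps. Hence $\sum_{i\le j}\Pi_i(\sigma)\ge NL\,m_q(s_j)-o(N)$ for all $\sigma$.

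Now (\ref{eq:low}) gives $\liminf_qe_-(q)/L\ge G$. Taking the supremum over staircases proves the lower bound.

\subsection{Upper bound}

We first show that a good coloring exists with probability $e^{-o(NL)}$ when the edges are independent. We then transfer it to a typical graph. Strengthening a weak second-moment bound by concentration is an idea of Frieze \cite{Fri}. Azuma's inequality is too weak for this here, and we use a coupling in the style of Marton \cite{Mar} instead. It is proved in App.~\ref{app:coupling}; $\KL$ denotes relative entropy.

\begin{lemma}
\label{lem:coupling}
Let $\mu$ be a probability measure, and let $\xi'=(\xi'_1,\dots,\xi'_n)$ have law $Q$. Let $\xi$ be a sequence whose $i$-th term has conditional density $\rho_i$ with respect to $\mu$, given the earlier terms. Suppose that $\xi'$ determines a function $\varphi$ with $0\le\varphi\le1$ and $\mu(\varphi)\le1/q$. Then $\xi$ and $\xi'$ can be coupled so that
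\[
\E\sum_{i:\,\xi_i\ne\xi'_i}\varphi(\xi_i)\le\sqrt{\frac{2n}q\,\KL(Q\|\mu^{\otimes n})}+\frac1{\sqrt q}\sum_i\E\|\rho_i-1\|_{L^2(\mu)} .
\]
\end{lemma}

Fix $\eps\in(0,1)$, then take $q$ large, and then $N$ large. Adding a bounded number of vertices changes $\E\min H$ by a bounded amount. We may thus assume that the number of vertices of each degree is divisible by $q$. Call $\sigma$ {\it balanced} if it splits every degree class equally among the colors. There are $q^Ne^{-o(N)}$ balanced colorings.

In this subsection, $\tb,w,m,\ell$ and $e_\infty$ refer to the actual degree sequence. This is harmless, since $e_\infty$ is continuous. The affine pieces $[s_{j-1},s_j]$ of $\hat m$ divide the ordered vertices into blocks, each a union of degree classes. Let $\ell_j$ be the slopes. Define $y_j$ by $\ell_j\psi(y_j)=1$ if $\ell_j>1$, and put $y_j=\infty$ otherwise.

On ordered pairs of vertices let $\mu(v,v')=d_vd_{v'}/(2M)^2$. A pair whose later vertex lies in block $j$ receives the values $y=y_j$, $x=e^{-y_j}$ and $\psi=\psi(y_j)=1-x-xy$, with $0\cdot\infty=0$. Let $B_\sigma$ be the set of monochromatic pairs. For balanced $\sigma$,
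\begin{equation}
\label{eq:mean}
\mu(B_\sigma)=\frac1q,\qquad M\mu(x\one_{B_\sigma})=NL\sum_j(s_j-s_{j-1})\,\ell_je^{-y_j}=NL\,e_\infty .
\end{equation}

\begin{lemma}
\label{lem:load}
If $U$ is contained in a color class of a balanced coloring, then $M\mu(\psi\one_{U\times U})\le L|U|$.
\end{lemma}

\begin{proof}
Let $U$ contain $t_jN/q$ vertices of block $j$, carrying a fraction $\alpha_j/q$ of all half-edges. The set $U$ contains at most a share $1/q$ of each degree class. Hence $\alpha_j\le w(s_{j-1}+t_j)-w(s_{j-1})$, and $\alpha_{<j}:=\sum_{i<j}\alpha_i\le w(s_{j-1})$. It follows that
\[
M\mu(\psi\one_{U\times U})=\frac{NL}q\sum_j\psi(y_j)\frac{\tb}2\big[(\alpha_{<j}+\alpha_j)^2-\alpha_{<j}^2\big]
\le\frac{NL}q\sum_j\psi(y_j)\big[m(s_{j-1}+t_j)-m(s_{j-1})\big].
\]
Since $m\le\hat m$ with equality at $s_{j-1}$, the last bracket is at most $\ell_jt_j$. Finally, $\ell_j\psi(y_j)\le1$.
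\end{proof}

\subsubsection{Independent edges}

Let $\xi_1,\dots,\xi_M$ be independent edges with law $\mu$. For a set $B$ of pairs, put
\[
Y_B=\sum_{i:\,\xi_i\in B}y(\xi_i),\qquad\Lambda_B=\exp\big\{M\mu((1-x)\one_B)-Y_B\big\}.
\]
Then $\Lambda_B\Lambda_{B'}=\Lambda_{B\cup B'}\Lambda_{B\cap B'}$ and $\E\Lambda_B\le1$. For balanced $\sigma$ we also have $\E\Lambda_{B_\sigma}\ge e^{-M/q^2}$.

A {\it cell} of two balanced colorings $\sigma,\sigma'$ is the intersection of a color class of each. Call it {\it large} if it has at least $\eps N/q$ vertices. Let $n(\sigma,\sigma')$ count the vertices in large cells. Call $\sigma$ {\it good} if
\begin{equation}
\label{eq:good}
H(\sigma)\le NL(e_\infty+\eps),\qquad
\ln\Lambda_{B_\sigma\cap B_{\sigma'}}\le L\,n(\sigma,\sigma')+(1+\theta_+)\eps NL\quad\text{for all balanced }\sigma'.
\end{equation}

Let $P_\sigma$ be the law tilted by $\Lambda_{B_\sigma}$. We claim that $P_\sigma(\sigma\text{ is good})\ge1/2$. Under $P_\sigma$ the edges are independent, with density $1-(1-x)\one_{B_\sigma}$ divided by a normalization in $[1-1/q,1]$. The first condition in (\ref{eq:good}) follows from (\ref{eq:mean}) and the law of large numbers.

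For the second condition, the pairs inside small cells have $\mu$-measure at most $\eps\theta_+/(q\tb)$. They contribute at most $\eps\theta_+NL/2$ to $\ln\Lambda$. Let $B$ be the set of pairs inside large cells. Each color class of $\sigma$ contains at most $1/\eps$ large cells, so there are at most $(1+1/\eps)^N$ possible sets $B$.

Under $P_\sigma$, the variable $Y_B$ is a sum of independent nonnegative terms. Its mean is at least $M\mu(xy\one_B)$, and the second moments of its terms add up to at most $M/q$. The lower-tail bound for such sums, which follows from $e^{-a}\le1-a+a^2/2$, gives
\[
P_\sigma\big(Y_B<M\mu(xy\one_B)-\eps NL\big)\le e^{-\eps^2NL/\tb}.
\]
For large $q$ this beats the number of sets $B$. Outside these events, Lemma~\ref{lem:load} gives
\[
\ln\Lambda_B\le M\mu(\psi\one_B)+\eps NL\le L\,n(\sigma,\sigma')+\eps NL .
\]
This proves the claim.

Let $\mathcal Z$ be the average of $\Lambda_{B_\sigma}\one\{\sigma\text{ good}\}$ over balanced $\sigma$. By the claim, $\E\mathcal Z\ge\frac12e^{-M/q^2}$. By (\ref{eq:good}), the term of $\E\mathcal Z^2$ indexed by $\sigma,\sigma'$ is at most $q^{n(\sigma,\sigma')}e^{C\eps NL}$. Given $\sigma$, we specify $\sigma'$ by its large cells, their colors, and the colors of the remaining vertices. This gives
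\[
\sum_{\sigma'}q^{n(\sigma,\sigma')}\le(1+1/\eps)^N\,q^{q/\eps}\,q^N .
\]
Thus $\E\mathcal Z^2\le e^{C\eps NL}$ for large $q$. By the Cauchy--Schwarz inequality, a good coloring exists with probability at least $e^{-C\eps NL}$.

\subsubsection{Transfer to the prescribed degrees}

Let $\xi'$ be the sequence of independent edges, conditioned on the existence of a good coloring $\sigma$. Its relative entropy is at most $C\eps NL$. Take $\varphi=\one_{B_\sigma}$. Let $\xi$ consist of the first $M-N$ edges of the pairing process, followed by $N$ independent edges with law $\mu$.

Suppose that $R\ge2N$ half-edges are free, $R_v$ of them at the vertex $v$. Then
\[
1+\|\rho_i-1\|^2_{L^2(\mu)}\le\Big[\frac R{R-1}(1+\chi)\Big]^2,\qquad1+\chi=\sum_v\frac{2MR_v^2}{d_vR^2}\ge1 .
\]
Each $R_v$ is hypergeometric, with mean $d_vR/(2M)$ and variance at most its mean. So $\E\chi\le N/R$, and $\E\|\rho_i-1\|_{L^2(\mu)}\le C\sqrt{N/R}$. These terms add up to at most $C\sqrt{NM}$.

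Couple $\xi$ and $\xi'$ by Lemma~\ref{lem:coupling}, and use $\sigma$ on the graph given by the pairing. Its last $N$ edges cost at most $N$. Therefore
\[
\E\min H\le NL(e_\infty+\eps)+C\sqrt\eps\,NL+CN\sqrt L+N .
\]
Letting $N\to\infty$, then $q\to\infty$, and then $\eps\to0$ proves Theorem~\ref{thm:energy}. \qed

\section{The number of steps of replica symmetry breaking}
\label{sec:steps}

We now evaluate $\Phi$ to leading order for an arbitrary ansatz. The error terms are uniform in the ansatz, including its levels and their number.

The recursion (\ref{eq:rec}) is monotone in $F$ and nonincreasing in each $y_j$. It is additive for functions of disjoint sets of copies. It also satisfies Gibbs' principle,
\begin{equation}
\label{eq:gibbs}
F_{j-1}=\min_Q\big\{\E_QF_j+\KL(Q)/y_j\big\}\le\E_jF_j ,
\end{equation}
where $Q$ is a law for the variables of level $j$, and $\KL(Q)$ is its entropy relative to their original law.

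\subsection{The vertex term}

Let $X_j(\tau)$ be the variable $F_j$ obtained from $F=u(\tau)$. The variables $X_j(\tau)$ are nonnegative and exchangeable in $\tau$, and $\sum_\tau X_j(\tau)\le1$. Hence
\begin{equation}
\label{eq:mom}
\E X_j(1)\le\frac1q,\qquad\E X_j(1)X_j(2)\le\frac1{q(q-1)} .
\end{equation}
With $y_{r+1}=\infty$, define for $t>0$
\begin{equation}
A(t)=-\frac qt\ln\E e^{-tX_j(1)}\qquad(y_j\le t<y_{j+1}).
\end{equation}
This function is continuous and takes values in $[0,1]$. Between levels, $(tA)''$ is $-q$ times the variance of $X_j(1)$ under the tilt $e^{-tX_j(1)}$. This tilt lowers the mean, so
\begin{equation}
\label{eq:smooth}
-1\le(tA(t))''\le0\qquad\text{for }t\notin\{y_1,\dots,y_r\}.
\end{equation}

Put $t_{\max}=\ln L$. For a degree $d=\theta qL$, let $t_d$ maximize $\theta A(t)-1/t$ on $(0,t_{\max}]$. Comparison with $t=1$ shows that $t_d\ge1/(\theta_++1)$.

\begin{lemma}
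\label{lem:vertex}
Let $F=\min_\tau\sum_{i\le d}u_i(\tau)$. Then $\cE[F]\ge L[\theta A(t)-1/t]$ for every $t>0$. For $t=t_d$, the two sides differ by $o(L)$.
\end{lemma}

\begin{proof}
Insert a level if necessary, so that $t=y_j$. Write $X^i_j$ for the variable belonging to the $i$-th copy.

{\it Lower bound.} The inequality $e^{-tF_l}\le\sum_\tau\exp[-t\sum_iX^i_l(\tau)]$ holds for $l=r$. Minkowski's inequality in $L^{y_l/t}$ carries it from $l$ to $l-1$, as long as $l>j$. The remaining levels are at most $t$. Hence
\[
\cE[F]\ge-\frac1t\ln\E e^{-tF_j}\ge L\Big[\theta A(t)-\frac1t\Big].
\]

{\it Tilting a random color.} Now let $t=t_d$. Let $Q_\tau$ be the law of the levels $0,\dots,j$ with density
\[
\Lambda_\tau=\prod_{i\le d}\frac{e^{-tX_j^i(\tau)}}{\E e^{-tX_j(\tau)}} .
\]
Its marginal on the levels below $j$ has density $\Lambda^-_\tau$, given by the same formula with $X_{j-1}$. Put $\kappa=\E_{Q_1}\ln\Lambda_1$ and $\kappa^-=\E_{Q_1}\ln\Lambda_1^-$. The right and left derivatives of $L[\theta A-1/t]$ at $t$ are $(L-\kappa)/t^2$ and $(L-\kappa^-)/t^2$. Since $t$ is a maximizer,
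\begin{equation}
\label{eq:kappa}
\kappa^-\le L,\qquad\text{and}\qquad\kappa\ge L\ \text{ unless }t=t_{\max}.
\end{equation}

Let $Q=q^{-1}\sum_\tau Q_\tau$, and let $Q^-$ be its marginal on the levels below $j$. By (\ref{eq:mom}), $\E_{Q_1}\Lambda_2\le(1+Ct^2/q^2)^d\le2$. The variance of $\ln\Lambda_1$ under $Q_1$ is at most $t^2d/q$. Using $\ln(a+b)\le\ln(1+a)+\ln(1+b)$ and Jensen's inequality, we get
\begin{equation}
\label{eq:KL}
\KL(Q)=\E_{Q_1}\ln\Big(\frac1q\sum_\tau\Lambda_\tau\Big)\le\E_{Q_1}(\ln\Lambda_1-L)_++\ln6\le(\kappa-L)_++o(L).
\end{equation}
The same computation for $Q^-$, together with (\ref{eq:kappa}), gives $\KL(Q^-)=o(L)$.

We have $F_j\le\sum_iX^i_j(\tau)$ for every $\tau$. Under $Q_\tau$, this sum has mean $L\theta A(t)-\kappa/t$. Apply (\ref{eq:gibbs}) to the conditional law of level $j$ under $Q$. The chain rule for relative entropy gives
\begin{equation}
\label{eq:tilt}
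\E_{Q^-}F_{j-1}\le L\theta A(t)-\frac\kappa t+\frac{\KL(Q)}t\le L\Big[\theta A(t)-\frac1t\Big]+o(L).
\end{equation}
The last step uses (\ref{eq:KL}) and (\ref{eq:kappa}). If $\kappa<L$, it loses at most $L/t_{\max}=o(L)$.

{\it Removing the tilt below level $j$.} Since $\cE[F]\le\E F_{j-1}$, it remains to compare $\E F_{j-1}$ with $\E_{Q^-}F_{j-1}$. Let $\xi_i$ be the variables of copy $i$ below level $j$, and let $\mu$ be their law. Regard $F_{j-1}$ as a function of an arbitrary finite family of such variables. It does not decrease when members are added.

Fix a family $\xi'$. Iterating (\ref{eq:gibbs}) gives an optimal law for its levels $j,\dots,r$. Let $\alpha_\tau$ be the probability under this law that $\tau$ is the first minimizing color. When further members are added, we may keep this law for $\xi'$, leave the new members untilted, and use the same color. So each added member $\xi_i$ raises the resulting upper bound on $F_{j-1}$ by
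\[
\varphi(\xi_i)=\sum_\tau\alpha_\tau\,\E[u(\tau)\mid\xi_i].
\]
Here $0\le\varphi\le1$ and $\mu(\varphi)\le1/q$. In particular,
\[
F_{j-1}(\xi)\le F_{j-1}(\xi')+\sum_{i:\,\xi_i\ne\xi_i'}\varphi(\xi_i).
\]
Apply Lemma~\ref{lem:coupling} with $\xi'\sim Q^-$ and $\rho_i=1$. It gives $\E F_{j-1}\le\E_{Q^-}F_{j-1}+\sqrt{2\theta L\,\KL(Q^-)}$. The last term is $o(L)$, and (\ref{eq:tilt}) completes the proof.
\end{proof}

\subsection{The link term}

For two ans\"atze $u,u'$, written on a common set of levels with independent variables, put $\cK(u,u')=q\,\cE[\omega(u,u')]$. The next lemma is a zero-temperature form of the positivity behind the interpolation bounds \cite{Int}. It is proved in App.~\ref{app:psd}.

\begin{lemma}
\label{lem:psd}
The kernel $\cK$ is positive semidefinite.
\end{lemma}

Thus $\cK$ defines a seminorm $\|\cdot\|$ on formal linear combinations of ans\"atze. Let $v_t$ be the ansatz in which a uniform basis vector is drawn at level $t$. Then
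\begin{equation}
\label{eq:K}
\cK(v_t,v_{t'})=g(\max\{t,t'\})+O(1/q),\qquad0\le\cK(u,v_t)-A(t)\le t/q .
\end{equation}
The first formula is a direct computation. For the second, let $t=y_j$. After the levels $j,\dots,r$ have been integrated, the remaining variable is
\[
Y=-\frac1t\ln\E_j\frac1q\sum_\tau e^{-tX_j(\tau)}\in[0,1/q].
\]
The lower levels give a value between $-t^{-1}\ln\E e^{-tY}=A(t)/q$ and $\E Y$. By Hoeffding's lemma, these two numbers differ by at most $t/(8q^2)$.

Now define
\[
\bar v=\sum_d\frac{dp_d}c\,v_{t_d},\qquad S(y)=\sum_{d:\,t_d\le y}p_d,\qquad W(y)=\sum_{d:\,t_d\le y}\frac{dp_d}c\le w_q(S(y)).
\]
Lemma~\ref{lem:vertex} and (\ref{eq:K}) give
\[
\frac{\Phi(u)}L=\tb_q\,\cK(u,\bar v)-\frac{\tb_q}2\|u\|^2-\sum_d\frac{p_d}{t_d}+o(1).
\]
Complete the square and use $g(t)=\int_t^\infty\psi(y)\,dy/y^2$. This yields the main identity,
\begin{equation}
\label{eq:main}
\frac{\Phi(u)}L=\int_0^\infty\Big[\psi(y)\frac{\tb_q}2W(y)^2-S(y)\Big]\frac{dy}{y^2}-\frac{\tb_q}2\,\|u-\bar v\|^2+o(1).
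\end{equation}
Comparison with (\ref{eq:int}) shows that $\sup_re_r(q)/L\le e_\infty+o(1)$.

Conversely, fix a staircase. Let $\zeta_0$ select the ansatz $v_{y_j}$ with probability $w_q(s_j)-w_q(s_{j-1})$, and the zero warning with the remaining probability. Call this $r$-step ansatz $u$. Use the lower bound of Lemma~\ref{lem:vertex} with $t=y_j$ for the degrees with quantile in $(s_{j-1},s_j]$, and the bound $0$ for the remaining degrees. The kernel $\cK$ is bilinear under mixtures at level $0$, so
\[
\frac{\Phi(u)}L\ge\frac{\tb_q}2\|u\|^2-\sum_j\frac{s_j-s_{j-1}}{y_j}-o(1)=G-o(1).
\]
Together with the remarks after (\ref{eq:G}), this proves the last two statements of Theorem~\ref{thm:steps}.

\subsection{Each plateau needs its own level}

\begin{lemma}
\label{lem:rigid}
Suppose that, along a sequence $q\to\infty$, some ans\"atze satisfy $\Phi/L\ge e_\infty-o(1)$. Then
\[
\sup_{0<t\le t_{\max}}|A(t)-A^*(t)|\to0,\qquad\text{where }\ A^*(t)=\int_t^\infty w(S^*(y))\,\psi(y)\frac{dy}{y^2}.
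\]
Moreover, for each jump point of $S^*$, the distance to the nearest level tends to zero.
\end{lemma}

\begin{proof}
By (\ref{eq:main}), $\|u-\bar v\|\to0$. In addition, the nonnegative function
\[
\max_s[\psi(y)m_q(s)-s]-\Big[\psi(y)\frac{\tb_q}2W(y)^2-S(y)\Big]
\]
tends to zero in $L^1(dy/y^2)$. Every subsequence has a further subsequence along which it tends to zero almost everywhere.

Take a point $y$ where it does so and where the maximizer in (\ref{eq:int}) is unique. Since $W\le w_q(S)$ and $w_q\to w$ uniformly, we get $S(y)\to S^*(y)$ and $W(y)\to w(S^*(y))$. By (\ref{eq:K}) and the Cauchy--Schwarz inequality, uniformly in $t\le t_{\max}$,
\[
A(t)=\cK(\bar v,v_t)+o(1)=\int_t^\infty W(y)\psi(y)\frac{dy}{y^2}+o(1).
\]
Dominated convergence proves the first claim.

The function $w$ is strictly increasing, so $tA^*(t)$ is not differentiable at a jump point of $S^*$. Suppose that a fixed neighborhood of this point contained no level along a subsequence. By (\ref{eq:smooth}), $tA^*(t)$ would there be a uniform limit of functions with second derivative in $[-1,0]$. It would then be differentiable, which is a contradiction.
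\end{proof}

The function $S^*$ has $k(\nu)$ jump points, and $r<k(\nu)$ levels cannot approach all of them. This proves the first statement of Theorem~\ref{thm:steps}. \qed

\section{A discontinuous transition from one step to $k$ steps}
\label{sec:trans}

This section proves Theorem~\ref{thm:trans}.

\subsection{The family of ensembles}

For finite $k$, cut $[0,1]$ into $k$ equal intervals. For $k=\infty$, cut it at $1/2$ and at the points $1/2-2^{-i}$, $i\ge2$. For $\gamma>1$ and each of these intervals $(a,b)$, let $\nu^\gamma$ have
\begin{equation}
\text{an atom of mass }\ b^\gamma-a^\gamma\ \text{ at }\ \theta=\tb\,\frac{b-a}{b^\gamma-a^\gamma}.
\end{equation}
The mean is $\tb$, and the values of $\theta$ decrease from the first interval to the last. At $\gamma=2$ they equal $\tb/(a+b)$. So for $\gamma$ near $2$ and large $q$, all rescaled degrees lie in a fixed interval $[\theta_-,\theta_+]$ with $\theta_->\tb/2$. The constants of Sec.~\ref{sec:stab} can thus be chosen independently of $\gamma$.

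At a cut point $a$ we have $w(a^\gamma)=a$. The corresponding points of the graph of $m$ lie on the curve $\frac{\tb}2s^{2/\gamma}$, and $m$ is convex between consecutive ones. There are two cases.
\begin{itemize}
\item For $\gamma\le2$ the curve is convex. Then $\hat m$ is linear, with slope $\tb/2$.
\item For $2<\gamma<\tb$ the curve is strictly concave. Then $\hat m$ is the polygon through these points. It has $k$ distinct slopes, all at least $\tb/\gamma>1$.
\end{itemize}
With Jensen's inequality, this proves part (c).

\subsection{The stable solution is the best one}

Recall that $\psi(y^*)=2/\tb$ and $y_-<y^*$. We claim that there is $\delta>0$ with the following property. For $|\gamma-2|<\delta$ and $q>1/\delta$, every one-step ansatz with $\Phi/L\ge f(\tb/2)-\delta$ satisfies:
\begin{itemize}
\item[(i)] $y_1>y_-$, and $t_d=y_1$ for every degree $d$;
\item[(ii)] if its warnings are not fractional, then $P(u\ne0)\ge1-\eps_0$.
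\end{itemize}

Otherwise there is a sequence of counterexamples with $q\to\infty$, $\gamma\to2$ and $\Phi/L\ge f(\tb/2)-o(1)$. Along it, (H) holds with limit $\nu^2$. This limit has $e_\infty=f(\tb/2)$ and $S^*(y)=\one\{y>y^*\}$. By Lemma~\ref{lem:rigid}, $y_1\to y^*$ and $A(t)\to g(\max\{t,y^*\})$ uniformly.

For $\theta\in[\theta_-,\theta_+]$, the function $\theta g(\max\{t,y^*\})-1/t$ has derivative $1/t^2$ below $y^*$. Above $y^*$ its derivative is
\[
\frac{1-\theta\psi(t)}{t^2}\le\frac{1-2\theta_-/\tb}{t^2}<0 .
\]
Hence $t_d\to y^*$, uniformly in $d$. By (\ref{eq:smooth}), the derivatives of $A$ also converge near $y^*$, on each side of $y_1$. So, in a fixed neighborhood of $y^*$, the function $\theta A(t)-1/t$ is eventually strictly increasing below $y_1$ and strictly decreasing above it. This gives (i).

If the warnings are not fractional, then $A(t)=P(u\ne0)\,g(t)+o(1)$ for fixed $t>y^*$. Hence $P(u\ne0)\to1$, which gives (ii). This contradiction proves the claim.

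Under (i), Eq.~(\ref{eq:main}) gives
\[
\frac\Phi L\le\frac{\tb_q}2g(y_1)-\frac1{y_1}+o(1)\le f(\tb/2)+o(1).
\]
The frozen branch attains this value, which proves part (b).

For part (a), let $\hat\rho$ solve (\ref{eq:SP}) at some $y$, with $\phi$ at least the maximum on the frozen branch. For large $q$ the claim applies, so $y>y_-$ and $\E[q\eta]\ge1-\eps_0$. Put $\pi=\hat\rho\{q\eta<1-\eps_0\}$.

By Lemma~\ref{lem:gap}, an output with $q\eta<1-\eps_0$ requires $\sum_{i\le n}q\eta_i<(1-2\eps_0)n$. Hoeffding's inequality then gives $\pi\le e^{-qL/C}$. The same event requires at least two inputs with $q\eta_i<1-\eps_0$, so $\pi\le(\theta_+qL)^2\pi^2$. For large $q$, these two bounds force $\pi=0$. Thus $\hat\rho$ lies on the frozen branch, and Theorem~\ref{thm:stab} completes the proof. \qed

\section{Conclusion}
\label{sec:concl}

Stability against noise propagation and bug proliferation does not certify a 1RSB solution of the coloring problem, even the solution of largest free energy. In the families of Theorem~\ref{thm:trans}, both stability parameters stay polynomially small in $q$ on both sides of the transition. The new levels appear when a macroscopic subgraph becomes denser than the whole graph and requires its own reweighting parameter. A calculation linearized around the 1RSB solution does not see this.

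At large $q$, the stability tests can be completed by a global one. Under (H) and $\theta_->\tb/2>1$, the stable solution is correct to leading order if and only if $w(s)^2\le s$ for all $s$.

Our results have three limitations. First, they require large $q$. Second, although the failure of $r<k(\nu)$ steps is a strict inequality at every sufficiently large $q$, the sufficiency of $k(\nu)$ steps is proved only to leading order. It would be interesting to know whether the two-degree example is exactly two-step at fixed large $q$. Third, regular graphs satisfy the global condition, and Poissonian degrees concentrate at a single value on the scale $q\ln q$. We therefore do not contradict the thresholds computed in \cite{KPW} for those two ensembles. Their exactness cannot, however, be inferred from local stability alone.

\appendix

\section{The coupling lemma}
\label{app:coupling}

We prove Lemma~\ref{lem:coupling}, assuming as we may that the relative entropy is finite. Norms are taken in $L^2(\mu)$. Let $\rho'_i$ be the conditional density of $\xi'_i$ given $\xi'_{<i}$, and put $\Delta_i=\mu((\rho_i-\rho'_i)_+)$.

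Draw all of $\xi'$ first, and then construct $\xi$ term by term. With probability $\min\{1,\rho_i(\xi'_i)/\rho'_i(\xi'_i)\}$, put $\xi_i=\xi'_i$. Otherwise draw $\xi_i$ afresh with density $(\rho_i-\rho'_i)_+/\Delta_i$.

The sequence $\xi_{<i}$ depends only on $\xi'_{<i}$ and on independent randomness. Given both pasts, $\xi'_i$ therefore still has density $\rho'_i$. It follows that the fresh draw occurs with conditional probability $\Delta_i$, and that $\xi_i$ has density $\rho_i$, as required.

Now condition on all of $\xi'$, on $\xi_{<i}$, and on the occurrence of a fresh draw. The function $\varphi$ is then fixed, and $\|\varphi\|\le q^{-1/2}$. So the mean of $\varphi(\xi_i)$ is at most $q^{-1/2}\|(\rho_i-\rho'_i)_+\|/\Delta_i$. This bound depends only on the two pasts. Hence
\[
\E\big[\varphi(\xi_i)\one\{\xi_i\ne\xi'_i\}\big]\le q^{-1/2}\,\E\|(\rho_i-\rho'_i)_+\|\le q^{-1/2}\big(\E\|\rho_i-1\|+\E\|(1-\rho'_i)_+\|\big).
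\]
Finally, $(1-a)_+^2\le2(a\ln a-a+1)$ for $a\ge0$. The chain rule gives $\sum_i\E\|(1-\rho'_i)_+\|^2\le2\,\KL(Q\|\mu^{\otimes n})$. Summing over $i$ and applying the Cauchy--Schwarz inequality proves the lemma. \qed

\section{Positivity of the link term}
\label{app:psd}

We prove Lemma~\ref{lem:psd}. Take finitely many ans\"atze on common levels, with $r\ge1$. A {\it state} at level $j$ consists of the index of an ansatz and values of $\zeta_0,\dots,\zeta_j$. Applied to $F=\omega$, the recursion (\ref{eq:rec}) defines kernels $F_j$ on pairs of such states, with values in $[0,1]$.

We show by downward induction that $1-e^{-y_jF_j}$ is a Gram kernel for $j\ge1$. Each warning has at most one nonzero component, so
\[
1-e^{-y_r\omega(u,u')}=\sum_\tau\int_0^1y_re^{-y_ra}\,\one\{u(\tau)>a\}\,\one\{u'(\tau)>a\}\,da .
\]
This settles the case $j=r$.

Averaging the Gram vectors over $\zeta_j$ shows that $K=1-e^{-y_jF_{j-1}}$ is a Gram kernel, with $0\le K\le1-e^{-y_j}$. For $j\ge2$,
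\[
1-e^{-y_{j-1}F_{j-1}}=1-(1-K)^{y_{j-1}/y_j}
\]
is a power series in $K$ with nonnegative coefficients, because $y_{j-1}<y_j$. Taking tensor powers of the Gram vectors shows that it is again a Gram kernel. For $j=1$ the same argument applies to $F_0=-y_1^{-1}\ln(1-K)$. A last average over $\zeta_0$ proves the lemma. \qed

\end{document}
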